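\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\title[Bounded screens for observable diameter]{The Observable Diameter with a Cubical Screen, up to a Necessary Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\lip}{Lip_1}
\DeclareMathOperator{\pd}{PartDiam}
\DeclareMathOperator{\od}{ObsDiam}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{abstract}
Yokota~\cite{yokota} determined, up to a constant factor, how the observable diameter changes when the screen $\R$ is cut down to an interval. We solve the same problem for cubes in $\R^d$, $d\geq2$, up to a power of a logarithm. For every mm-space, the $\kappa$-observable diameter with screen $[0,L]^d$ agrees with the minimum of $L(1-\kappa)^{1/d}$ and the one with screen $\R^d$, up to a factor $C_d\log^{8d}(e/(1-\kappa))$. The proof gives, for each probability measure on $\R^d$, a single $1$-Lipschitz topological embedding of $\R^d$ into the cube that works for all $\kappa$. A counterexample shows that, unlike on the line, some power of the logarithm must be lost.
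\end{abstract}
\maketitle

\section{Introduction}
In Gromov's approach to concentration of measure~\cite{gromov}, a space is examined through its $1$-Lipschitz images in a fixed metric space $Y$, the \emph{screen}. The spaces examined are \emph{mm-spaces}, that is, complete separable metric spaces $X$ carrying a fully supported Borel probability measure $\mu_X$. Write $\lip(X,Y)$ for the set of $1$-Lipschitz maps $X\to Y$. The \emph{partial diameter} of a probability measure $\mu$ on $Y$ and the \emph{observable diameter} of $X$ are
\begin{align*}
\pd(\mu;\alpha)&\coloneqq\inf\{\,\diam A\mid A\subset Y\text{ Borel},\ \mu(A)\geq\alpha\,\},\\
\od(X,Y;-\kappa)&\coloneqq\sup\{\,\pd(f_*\mu_X;1-\kappa)\mid f\in\lip(X,Y)\,\}.
\end{align*}
We always take $\kappa\in(0,1)$ and $\alpha=1-\kappa$, and we put $\ell(s)\coloneqq\log(e/s)$ for $s\in(0,1]$.

Weak convergence in Gromov's space of pyramids is tested on bounded screens, so one has to know how much of the observable diameter a bounded screen retains. Yokota~\cite{yokota} found that the inequality used for this purpose in the limit formula of Ozawa and Shioya~\cite{os} is false, and he supplied the correct one. Together with the pigeonhole principle, \cite[Theorem~1.2]{yokota} gives
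\begin{equation}\label{eq:line}
\frac12M_1\leq\od(X,[0,L];-\kappa)\leq2M_1,
\end{equation}
where
\[
M_d\coloneqq\min\bigl\{\od(X,\R^d;-\kappa),\ L\alpha^{1/d}\bigr\}.
\]
Estimates of this kind also underlie the limit formulas in \cite{yokota2,yokota3}. Screens of higher dimension are studied in \cite{funano,kn}, but we know of no counterpart of \eqref{eq:line} for them.

The obstruction from volume is that a cube displaying partial diameter $R$ must have side at least of order $R\alpha^{-1/d}$. Applying the construction of \cite{yokota} to each coordinate requires the much larger side $2R/\alpha$. We prove that volume is the only obstruction, up to a logarithmic factor.

\begin{theorem}\label{thm:od}
For each $d\geq2$ there is $c_d>0$ such that, for all mm-spaces $X$, all $L>0$ and all $\kappa\in(0,1)$,
\[
\frac{c_d}{\ell(\alpha)^{8d}}\,M_d\leq\od(X,[0,L]^d;-\kappa)\leq2\sqrt d\,M_d .
\]
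\end{theorem}

Taking suprema, one obtains the same inequalities for pyramids. As in \eqref{eq:line}, the mass parameter is the same on both sides, and this is the main difficulty. An atom of mass slightly less than $\alpha$ cannot share a small neighborhood of its image with any appreciable further mass. Hence the overlaps created by folding $\R^d$ into a cube cannot be absorbed into the constants. We avoid overlaps altogether. In the next theorem, $U_r(A)$ is the open $r$-neighborhood of $A$.

\begin{theorem}\label{thm:map}
For each $d\geq2$ there is $c_d>0$ with the following property. For any Borel probability measure $\mu$ on $\R^d$, there is a topological embedding $f\in\lip(\R^d,[0,1]^d)$ such that
\[
\diam f(A)\geq\frac{c_d}{\ell(r)^{8d}}\min\{\diam A,\,r\}
\]
for all $r\in(0,1]$ and all $A\subset\R^d$ with $\mu(U_r(A))\geq r^d$.
\end{theorem}

One map thus serves all values of $\kappa$. To see the geometric content, let $E\subset\R^d$ be any union of $N$ open unit balls. Rescale by $r=N^{-1/d}$, let $\mu$ be uniform on the centers, and take $A=\{p,q\}$. We obtain a $1$-Lipschitz embedding $g$ of all of $\R^d$ into a cube of volume $N$ with
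\[
|g(p)-g(q)|\geq c_d(\log eN)^{-8d}\min\{|p-q|,1\}\qquad(p\in E,\ q\in\R^d).
\]
However $E$ is shaped, it can therefore be packed into a cube of volume $N$ with polylogarithmic local distortion. This may be compared with Guth's sponge problem, which asks for an expanding embedding into a ball of comparable volume and imposes no Lipschitz bound.

The logarithm cannot be removed, even if the cube is enlarged by more than any power of $\ell(\alpha)$.

\begin{theorem}\label{thm:sharp}
Let $d\geq2$ and $\theta\coloneqq1/(10d^3)$. If $\alpha=1-\kappa$ is sufficiently small in terms of $d$, then there is a compact mm-space $X\subset\R^d$ such that
\[
\od(X,\R^d;-\kappa)\geq1\quad\text{and}\quad\od(X,[0,L]^d;-\kappa)\leq\ell(\alpha)^{-\theta}
\]
for all $L\leq\alpha^{-1/d}\exp(\ell(\alpha)^\theta)$.
\end{theorem}

Consequently, the largest possible ratio of $M_d$ to $\od(X,[0,L]^d;-\kappa)$ is bounded for $d=1$, while for every $d\geq2$ it lies between two positive powers of $\log(1/\alpha)$ as $\alpha\to0$. We do not determine the best power, nor the smallest cube for which the loss is bounded.

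The closest results that we know for $d\geq2$ concern maps \emph{onto} a cube. G\'asp\'ar~\cite{gaspar}, solving a problem of Laczkovich, proved that every measurable set of volume one has a $1$-Lipschitz map onto a cube whose side depends only on $d$. Such a map may collapse much of the set, so it gives no lower bound for partial diameters. Dymond, Kalu\v za and Kopeck\'a~\cite{dkk} answered a question of Feige by showing that bijections from $n^d$-point subsets of $\Z^d$ onto $\{1,\dots,n\}^d$ require unbounded Lipschitz constants; see \cite{dymond} for random sets. Their argument gives no rate, and it uses that the target is filled completely. Theorem~\ref{thm:sharp} has to allow almost all of the screen to be empty.

We prove Theorem~\ref{thm:map} one coordinate at a time, as in the Knothe rearrangement. The new ingredient is a random shear that oscillates at all scales. After this shear, a path can collect much mass only by making a large transversal variation (Lemma~\ref{lem:shear}). The passage from such a bound to a Lipschitz function, by a supremum over paths, follows the width functions of Alberti, Cs\"ornyei and Preiss~\cite{acp}. The space in Theorem~\ref{thm:sharp} is a carpet with very small holes. The idea of finding short curves in the image of such a carpet is due to Bishop~\cite{bishop} for quasiconformal maps; see also \cite{qc}. We need it quantitatively, and for maps that may fold.

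\section{Preliminaries}
We fix $d\geq2$. The letters $c$ and $C$ stand for positive constants that depend only on $d$ and may change from line to line; constants with a subscript are fixed. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $B(p,r)$ is the open Euclidean ball. The volume of a set $P$ is $|P|$.

We use the theorems of Kirszbraun and Brouwer, and the Loomis--Whitney inequality~\cite{lw}. The latter states that $v_1\cdots v_d\geq|K|^{d-1}$ for a compact set $K\subset\R^d$, where $v_i$ is the $(d-1)$-dimensional volume of the projection of $K$ along the $i$-th axis.

For a map $f\colon\R^d\to\R^d$ and a cube $P$ of side $r$, let $A_P$ be the affine map closest to $f$ in $L^2(P)$, and set
\[
\beta(P)^2\coloneqq\frac1{r^2|P|}\int_P|f-A_P|^2 .
\]

\begin{lemma}[{Dorronsoro~\cite{dorronsoro}; see also \cite{orponen}}]\label{lem:dorronsoro}
If $f\in\lip(\R^d,\R^d)$ and $Q$ is a cube, then $\sum_P\beta(P)^2|P|\leq C|Q|$, where $P$ runs over the dyadic subcubes of $Q$.
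\end{lemma}

\begin{lemma}\label{lem:affine}
Let $f\in\lip(\R^d,\R^d)$, let $T\geq1$ be an integer, and let finitely many cubes of side $s$ be given. There is $r\in\{s,s/2,\dots,2^{1-T}s\}$ such that at least half of their dyadic subcubes $P$ of side $r$ satisfy
\[
\sup_P|f-A_P|\leq CT^{-1/(d+2)}r .
\]
Moreover, each $A_P$ is $C$-Lipschitz.
\end{lemma}
\begin{proof}
Let $p$ be the center of $P$. The map $A_P-f(p)$ is an orthogonal projection of $f-f(p)$, so its mean square on $P$ is at most $Cr^2$. Hence $A_P$ is $C$-Lipschitz.

Write $\sup_P|f-A_P|=\omega r$. Since $f-A_P$ is $C$-Lipschitz and has mean zero, we have $\omega\leq C$, and $|f-A_P|\geq\omega r/2$ on a part of $P$ of volume at least $c\omega^d|P|$. Thus $\omega^{d+2}\leq C\beta(P)^2$. By Lemma~\ref{lem:dorronsoro}, the average of $\beta(P)^2$ is at most $C/T$ for one of the $T$ values of $r$. Markov's inequality now gives the assertion.
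\end{proof}

We also need a form of Chernoff's bound that is uniform over intervals and whose error probability is small when the total mean is small.

\begin{lemma}\label{lem:chernoff}
Let $Z_i$, $i\in\Z$, be random variables with values in $[0,1]$ and $\sigma\coloneqq\sum_i\E Z_i<\infty$. Assume that those indexed by any one residue class modulo $3$ are independent. Let $\varepsilon\in(0,1]$ and $\vartheta\geq1$. Outside an event of probability at most $C(\sigma+\sigma^2)e^{-\vartheta}$, every finite or infinite interval $I\subset\Z$ satisfies
\[
\sum_{i\in I}Z_i\leq(1+\varepsilon)\sum_{i\in I}\E Z_i+\frac{27\vartheta}{\varepsilon}.
\]
\end{lemma}
\begin{proof}
Treating the residue classes separately, we may assume that all $Z_i$ are independent and prove the bound with $9$ in place of $27$. Convexity gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda Z_i}\leq1+(e^\lambda-1)\E Z_i\leq\exp\bigl(\lambda(1+\lambda)\E Z_i\bigr)\qquad(0\leq\lambda\leq1).
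\end{equation}
If $\sigma<1$, then $\E[\exp(\sum_iZ_i)-1]\leq e^{2\sigma}-1\leq C\sigma$. Hence $\sum_iZ_i>\vartheta$ has probability at most $C\sigma e^{-\vartheta}$.

Suppose that $\sigma\geq1$. The level sets of $i\mapsto\lfloor\sum_{j\leq i}\E Z_j\rfloor$ divide $\Z$ into at most $2\sigma$ intervals, each of total mean at most $2$. There are at most $4\sigma^2$ unions $I'$ of consecutive level sets. By \eqref{eq:mgf} with $\lambda=\varepsilon$, each of them satisfies
\[
\sum_{i\in I'}Z_i\leq(1+\varepsilon)\sum_{i\in I'}\E Z_i+\vartheta/\varepsilon
\]
with probability at least $1-e^{-\vartheta}$. Any interval $I$ lies in such an $I'$ whose total mean is larger by at most $4$, and the lemma follows.
\end{proof}

\section{Counterexample}
An elementary example shows that some loss has to be allowed if the side of the screen is to be smaller than the order $1/\alpha$.

\begin{example}
Let $X=\{p_1,\dots,p_N\}\subset\R^2$, $N\geq3$, with the uniform measure, where $p_i=(i/2,0)$ for even $i$ and $p_i=(i/2,\sqrt3/2)$ for odd $i$. For $\alpha=2/N$ we have $\pd(\mu_X;\alpha)=1$. If $f\in\lip(X,\R^2)$ preserves this value, then the points $f(p_i)$ are at mutual distances at least $1$. Any three consecutive ones form a unit equilateral triangle, and $f(p_{i+3})\neq f(p_i)$. So $f$ is an isometry, and its image has diameter at least $(N-1)/2$.
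\end{example}

To obtain an unbounded loss, we first show that a curve can avoid small obstacles at very little cost. It is essential that the cost below has order $\varepsilon^{d+1}$, which is smaller than the volume $\varepsilon^d$ of an obstacle.

\begin{lemma}\label{lem:avoid}
There is $c_0>0$ with the following property. Let $D,h\geq1$ and $0<\varepsilon\leq c_0D^{-2}$. Let $Z\subset\R^d$ be a finite set with at most $D$ points in each unit ball. Let $\gamma\colon[0,1]\to\R^d$ be a curve of length at most $\Lambda$, where $\Lambda\geq h$. Then there is a curve $\tilde\gamma\colon[0,1]\to\R^d\setminus U_\varepsilon(Z)$ such that $\sup|\tilde\gamma-\gamma|\leq Ch$ and the length of $\tilde\gamma$ is at most
\[
(1+Ch^{-1}+CD^4\varepsilon^{d+1})\Lambda .
\]
\end{lemma}
\begin{proof}
We first treat a segment $[p,p']$. Choose coordinates in $\R\times\R^{d-1}$ so that $p=0$ and $p'$ lies on the non-negative first axis. Put
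\[
s\coloneqq\lceil|p-p'|\rceil+1,\qquad Z'\coloneqq Z\cap\bigl([-1,s+2]\times B(0,3)\bigr).
\]
At most $CD$ points of $Z'$ have their first coordinate in a given interval of length $2$. Hence, for a constant $c_1\in(0,1)$ and each $j=0,\dots,s$, there is a closed interval $G_j\subset[j,j+1/2]$ of length $c_1/D$ at distance at least $c_1/D$ from all these first coordinates. By averaging, there is $y\in B(0,1)\subset\R^{d-1}$ such that at most $CDs\varepsilon^{d-1}$ points of $Z'$ lie in $U_\varepsilon(\R\times\{y\})$.

Fix a unit vector $v\in\R^{d-1}$. We use the path $t\mapsto(t,y+\phi(t)v)$, $\max G_0\leq t\leq\min G_s$, where $\phi$ is affine on each $G_j$ and constant on each gap between $G_j$ and $G_{j+1}$. On a gap, the constant is chosen so that the line $\R\times\{y+\phi v\}$ is at distance at least $\varepsilon$ from the points of $Z'$ lying over that gap. We take $\phi=0$ when possible. Otherwise we take $\phi\in[0,CD\varepsilon]$, which can be done because each point excludes an interval of length at most $2\varepsilon$.

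If $c_0$ is small, then $\varepsilon<c_1/D$ and $0\leq\phi\leq1$, so the path avoids $U_\varepsilon(Z)$. Its endpoints are within $C$ of $p$ and $p'$. They are \emph{clear}, by which we mean that their distance from $Z$ is at least $c_1/D$. The function $\phi$ is non-constant on at most $CDs\varepsilon^{d-1}$ of the $G_j$. Each of these adds at most $(CD\varepsilon)^2/(c_1/D)$ to the length. The length is therefore at most $(1+CD^4\varepsilon^{d+1})s$.

Next, let $q,q'$ be clear points with $|q-q'|\leq C$, and choose $w$ uniformly in $B(q,1)$. For $z\in Z$, the ball $B(z,\varepsilon)$ is seen from $q$ and from $q'$ under an angle at most $CD\varepsilon$. So it meets $[q,w]\cup[w,q']$ with probability at most $CD\varepsilon$. Only $CD$ points $z$ are near enough to matter. For small $c_0$, some such path therefore avoids $U_\varepsilon(Z)$, and it has length at most $C$.

Finally, cut $\gamma$ into at most $2\Lambda/h$ arcs of length at most $h$. Replace the chord of each arc by the first construction, and join consecutive pieces by the second. Parametrize each piece, with the junction that follows it, on the interval of its arc. The resulting curve has the required properties.
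\end{proof}

\begin{example}\label{ex:carpet}
Let $H$ be a large power of $2$, let $n\geq1$ be an integer, and set
\[
a\coloneqq H^{-6},\qquad m\coloneqq H^{6d+1},\qquad T\coloneqq H^{d+3},\qquad b\coloneqq4^T .
\]
We define closed cubes of side $b^k$, called \emph{$k$-cells}, for $k=m,m-1,\dots,0$. The $m$-cells are the $n^d$ cubes of side $b^m$ that tile $[0,nb^m]^d$. For $k\geq1$, the \emph{hole} of a $k$-cell $q+[0,b^k]^d$ is $q+[0,ab^k]^d$. Divide each $k$-cell into $b^d$ equal cubes; those not contained in its hole are the $(k-1)$-cells.

Let $X_{H,n}$ be the union of the $0$-cells, with the Euclidean metric and the normalized Lebesgue measure. Since $ma^d=H$, we have
\begin{equation}\label{eq:volume}
|X_{H,n}|=(nb^m)^d(1-a^d)^m\leq(nb^m)^de^{-H}.
\end{equation}
\end{example}

Although $X_{H,n}$ fills only an exponentially small part of its cube, the next lemma shows that it can hardly be compressed.

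\begin{lemma}\label{lem:carpet}
There is $c_2\in(0,1)$ such that the following holds when $H$ is sufficiently large in terms of $d$. Let $f\in\lip(\R^d,\R^d)$, and suppose that each unit ball meets the images of at most $c_2H^{1/d}$ of the $0$-cells. Then, for $k=0,\dots,m$, each ball of radius $b^k$ meets the images of at most $H$ of the $k$-cells.
\end{lemma}
\begin{proof}
The case $k=0$ follows from the hypothesis. Let $k\geq1$, and assume the assertion for all smaller indices. Suppose that $B(y,b^k)$ meets the images of $M\geq1$ of the $k$-cells. We construct a short curve that meets the images of many $0$-cells.

\medskip\noindent\textbf{Step 1: Affine pieces.}
In each of the $M$ cells $q+[0,b^k]^d$, consider the cube $q+[b^k/2,b^k]^d$, which is tiled by $(k-1)$-cells. Apply Lemma~\ref{lem:affine} to these cubes. We obtain $r\geq2^Tb^{k-1}$ and a family $\mathcal G$ of at least $cM(b^k/r)^d$ non-overlapping cubes $P$ of side $r$, each tiled by $(k-1)$-cells, such that
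\[
\sup_P|f-A_P|\leq\delta r,\qquad\delta\coloneqq CH^{-(d+3)/(d+2)} .
\]
As $H\to\infty$, both $\delta H$ and $mb^{k-1}/(\delta r)$ tend to zero.

Let $\sigma_1\geq\dots\geq\sigma_d$ be the singular values of the linear part of $A_P$. The set $f(P)$ lies in a box with sides $C(\sigma_i+\delta)r$. It is thus covered by $C(r/b^{k-1})^d\prod_i(\sigma_i+\delta)$ balls of radius $b^{k-1}$. Since $P$ consists of $(r/b^{k-1})^d$ of the $(k-1)$-cells, the induction hypothesis gives $\prod_i(\sigma_i+\delta)\geq c/H$. As $\sigma_1\leq C$, we have $\sigma_d+\delta\geq c/H$. For large $H$, it follows that
\begin{equation}\label{eq:nondeg}
\sigma_d\geq16\delta\quad\text{and}\quad\sigma_1\cdots\sigma_d\geq c/H .
\end{equation}

\medskip\noindent\textbf{Step 2: A segment.}
All the sets $A_P(P)$, $P\in\mathcal G$, lie in one closed ball $B^*$ of radius $Cb^k$. Let $P'$ be the closed ball of radius $r/8$ concentric with $P$. By \eqref{eq:nondeg} and the Loomis--Whitney inequality, the volumes of the $d$ coordinate projections of $A_P(P')$ add up to at least $cr^{d-1}H^{-1+1/d}$. Averaging over the axis-parallel lines through $B^*$, we find one that meets $A_P(P')$ for at least
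\begin{equation}\label{eq:hit}
cM(b^k/r)H^{-1+1/d}
\end{equation}
cubes $P\in\mathcal G$. Let $\Sigma$ be its intersection with $B^*$.

\medskip\noindent\textbf{Step 3: A curve avoiding the holes.}
Starting from $\Sigma$, apply Lemma~\ref{lem:avoid} successively for $j=k-1,\dots,1$. At stage $j$, the unit of length is $b^j$, the set $Z$ consists of the points $f(q)$ for all $j$-cells $q+[0,b^j]^d$, and
\[
D=H,\qquad h=m,\qquad\varepsilon=(\sqrt d+1)a .
\]
The condition on $Z$ is the induction hypothesis. Since $H^4a^{d+1}\leq1/m$, each stage multiplies the bound on the length by at most $1+C/m$.

Stage $j$ moves the curve by at most $Cmb^j$. All later stages together move it by at most $Cmb^{j-1}<ab^j$. The image of the hole of a $j$-cell lies within $\sqrt d\,ab^j$ of the corresponding point $f(q)$. We therefore end with a curve $\gamma\colon\Sigma\to\R^d$ of length at most $Cb^k$ that avoids the images of the holes of all $j$-cells with $1\leq j<k$. It satisfies
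\[
|\gamma(z)-z|\leq Cmb^{k-1}\leq\delta r\qquad(z\in\Sigma).
\]

\medskip\noindent\textbf{Step 4: Counting.}
Let $P$ be one of the cubes counted in \eqref{eq:hit}, and let $S$ be the linear part of $A_P$. Choose $x_0\in P'$ with $A_P(x_0)\in\Sigma$ and a unit vector $v$ with $Sv$ parallel to $\Sigma$. Fix $t\in[-r/8,r/8]$. For $z=z^\perp+\zeta v$ with $z^\perp\perp v$ and $|z|\leq r/8$, put
\[
\Phi(z)\coloneqq S^{-1}\Bigl(f(x_0+tv+z^\perp)-\gamma\bigl(A_P(x_0+(t-\zeta)v)\bigr)\Bigr).
\]
The points $x_0+tv+z^\perp$ and $x_0+(t-\zeta)v$ are within $3r/8$ of the center of $P$, so $\Phi$ is well defined. By \eqref{eq:nondeg},
\[
|\Phi(z)-z|\leq2\delta r/\sigma_d\leq r/8 .
\]
Brouwer's theorem, applied to $z\mapsto z-\Phi(z)$, gives a zero of $\Phi$. Hence there is $x_t\in P$ such that $\langle x_t-x_0,v\rangle=t$ and $f(x_t)$ lies on $\gamma$.

By Step~3, $x_t$ lies in no hole of a $j$-cell with $j<k$, so it lies in a $0$-cell contained in $P$. As $t$ is arbitrary, $P$ contains at least $r/(4\sqrt d)$ of the $0$-cells whose images meet $\gamma$. On the other hand, $\gamma$ is covered by $Cb^k$ unit balls. With \eqref{eq:hit} and the hypothesis on $f$, this gives
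\[
cMb^kH^{-1+1/d}\leq Cb^k\,c_2H^{1/d}.
\]
The constants $c$ and $C$ do not depend on $c_2$. For small $c_2$ we obtain $M\leq H$, which closes the induction.
\end{proof}

\section{Proof of Main Theorem}
We write points of $\R^d$ as $(x,t)\in\R^{d-1}\times\R$ and begin by defining the random shear. Put $\varphi(s)\coloneqq\max\{0,1-\dist(s,[0,1])\}$. Let $W\colon\R^{d-1}\to[0,1]^{d-1}$ replace each coordinate by its distance to $2\Z$. Take independent random points $\xi_{k,i}$, $k\geq1$, $i\in\Z$, uniformly distributed in $[0,2]^{d-1}$. With $\tau_k\coloneqq k^22^{-k}$, set
\[
\psi_k(t)\coloneqq2^{-k}\,W\Bigl(\sum_{i\in\Z}\varphi(t/\tau_k-i)\,\xi_{k,i}\Bigr),\qquad
\Psi_k\coloneqq\sum_{j=1}^k\psi_j,\qquad\psi\coloneqq\sum_{k=1}^\infty\psi_k .
\]
These functions have the following properties.
\begin{enumerate}
\item The function $\psi_k$ takes values in $[0,2^{-k}]^{d-1}$ and is $Ck^{-2}$-Lipschitz. Hence $\psi$ takes values in $[0,1]^{d-1}$, and $t\mapsto(\psi(t),t)$ is $C_0$-Lipschitz for a non-random constant $C_0$.
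\item On the \emph{block} $[i\tau_k,(i+1)\tau_k]$, the function $\psi_k$ depends only on $\xi_{k,i-1}$, $\xi_{k,i}$ and $\xi_{k,i+1}$.
\item On that block the coefficient of $\xi_{k,i}$ is $1$. So $\psi_k(t)$ is uniformly distributed in $[0,2^{-k}]^{d-1}$ for each $t$.
\end{enumerate}

Given a Borel probability measure $\mu$ on $\R^d$ and an integer $m\geq1$, define
\[
w_m(p)\coloneqq\min\bigl\{1,\ 2^{dm}\mu\bigl(B(p,(3+C_0)2^{-m})\bigr)\bigr\}.
\]
By a \emph{step path} we mean a right-continuous, piecewise constant map $\gamma\colon\R\to\R^{d-1}$ with finitely many jumps. The sum of the lengths of its jumps is denoted by $\Var\gamma$.

\begin{lemma}\label{lem:shear}
There is a constant $C_1$ such that, for each $\mu$, some realization of $\psi$ satisfies
\[
\int_\R w_m(\gamma(t)+\psi(t),t)\,dt\leq C_1m^2+C_1m^6\Var\gamma
\]
for all $m\geq1$ and all step paths $\gamma$.
\end{lemma}
\begin{proof}
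We remove the oscillations $\psi_m,\dots,\psi_1$ one at a time, replacing the integrand at each step by an average.

\medskip\noindent\textbf{Step 1: The averages.}
Fix $m$. Define $g_m$ in the same way as $w_m$, but with the radius $(3+C_0+2\sqrt d)2^{-m}$. Fubini's theorem gives $\int_{\R^d}g_m\leq C$. For $k=m,\dots,1$, put
\begin{align*}
\bar g_k(x,t)&\coloneqq\int_{[0,1]^{d-1}}g_k(x+2^{-k}y,t)\,dy,\\
g_{k-1}(x,t)&\coloneqq\int_{[-3/m,\,1+3/m]^{d-1}}g_k(x+2^{-k}y,t)\,dy .
\end{align*}
These functions are not random. Since $(1+6/m)^{m(d-1)}\leq e^{6d}$, we have $g_k\leq e^{6d}$ and $\int_{\R^d}g_k\leq C$ for all $k$. Moreover,
\begin{equation}\label{eq:shift}
\bar g_k(x',t)\leq g_{k-1}(x,t)\quad\text{if }\|x-x'\|\leq3\cdot2^{-k}/m .
\end{equation}

\medskip\noindent\textbf{Step 2: Constant paths.}
Let $\Gamma_k\coloneqq(2^{-k}/m)\Z^{d-1}$. For $1\leq k\leq m$, we claim that, with probability at least $1-4^{-m}$,
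\begin{equation}\label{eq:onescale}
\int_Jg_k(z+\Psi_k(t),t)\,dt\leq\Bigl(1+\frac1m\Bigr)\int_J\bar g_k(z+\Psi_{k-1}(t),t)\,dt+Cm^2\tau_k
\end{equation}
for all $z\in\Gamma_k$ and all intervals $J\subset\R$.

Condition on $\psi_1,\dots,\psi_{k-1}$, and consider
\[
Z_i\coloneqq\frac1{e^{6d}\tau_k}\int_{i\tau_k}^{(i+1)\tau_k}g_k(z+\Psi_k(t),t)\,dt\in[0,1].
\]
By (2), these variables have the independence required in Lemma~\ref{lem:chernoff}. By (3), $\E Z_i$ is given by the same formula with the integrand $\bar g_k(z+\Psi_{k-1}(t),t)$. Put $\sigma_z\coloneqq\sum_i\E Z_i$. The cubes $z+[0,2^{-k}]^{d-1}$, $z\in\Gamma_k$, cover almost every point exactly $m^{d-1}$ times. Hence
\[
\sum_{z\in\Gamma_k}\sigma_z=\frac{(m2^k)^{d-1}}{e^{6d}\tau_k}\int_{\R^d}g_k\leq C2^{2dm}.
\]
Apply Lemma~\ref{lem:chernoff} for each $z$, with $\varepsilon=1/m$ and $\vartheta=C_2m$. The total probability of the exceptional events is at most $C2^{4dm}e^{-C_2m}$, which is at most $4^{-m}$ for a large constant $C_2$. Outside these events, \eqref{eq:onescale} holds when $J$ is a union of blocks. The at most two incomplete blocks of a general $J$ contribute at most $2e^{6d}\tau_k$. This proves the claim.

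Since $\sum_{m\geq1}m4^{-m}<1$, we can fix a realization for which \eqref{eq:onescale} holds for all pairs $k\leq m$.

\medskip\noindent\textbf{Step 3: General paths.}
Let $\gamma$ be a step path. For $k=0,\dots,m$, divide $\R$ into intervals from left to right, starting a new interval whenever $\gamma$ differs by more than $2^{-k}/(2m)$ from its initial value on the current one. On each interval, round this initial value to a nearest point of $\Gamma_k$. We obtain a $\Gamma_k$-valued step path $\gamma_k$ with at most $1+2m2^k\Var\gamma$ intervals of constancy, and $\|\gamma_k(t)-\gamma(t)\|\leq2^{-k}/m$. In particular, $\|\gamma_k(t)-\gamma_{k-1}(t)\|\leq3\cdot2^{-k}/m$.

Set $I_k\coloneqq\int_\R g_k(\gamma_k(t)+\Psi_k(t),t)\,dt$. We add \eqref{eq:onescale} over the intervals of constancy of $\gamma_k$ and use \eqref{eq:shift}. This gives
\[
I_k\leq\Bigl(1+\frac1m\Bigr)I_{k-1}+Cm^2k^22^{-k}+Cm^3k^2\Var\gamma .
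\]
Since $g_0(x,t)\leq2^{d-1}\int_{\R^{d-1}}g_1(y,t)\,dy$ for all $x$, we have $I_0\leq C$. Therefore $I_m\leq Cm^2+Cm^6\Var\gamma$.

Finally, $\gamma+\psi$ and $\gamma_m+\Psi_m$ differ by at most $2\cdot2^{-m}$ in the maximum norm. By the choice of the radius in $g_m$, the integral in the lemma is at most $I_m$.
\end{proof}

We can now make one coordinate bounded, keeping bounded those that already are.

\begin{lemma}\label{lem:one}
Let $\mu$ be a Borel probability measure on $\R^d$ and $i\in\{1,\dots,d\}$. There is an injective map $F=(F_1,\dots,F_d)\in\lip(\R^d,\R^d)$ such that
\begin{equation}\label{eq:range}
|F_i(p)|\leq1,\qquad|F_j(p)|\leq|p_j|+1\quad(j\neq i)
\end{equation}
for all $p\in\R^d$, and
\begin{equation}\label{eq:sep}
\diam F(A)\geq c\,\ell(r)^{-8}\min\{\diam A,\,r\}
\end{equation}
whenever $r\in(0,1]$ and $\mu(U_r(A))\geq r^d$.
\end{lemma}
\begin{proof}
We may assume that $i=d$. Take $\psi$ from Lemma~\ref{lem:shear}, and define
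\[
u_m(x,t)\coloneqq\sup_\gamma\Bigl\{\int_{-\infty}^tw_m(\gamma(s)+\psi(s),s)\,ds-C_1m^6\Var\gamma\Bigr\},
\]
where $\gamma$ runs over the step paths that equal $x$ on $[t,\infty)$. The constant path and Lemma~\ref{lem:shear} show that $0\leq u_m\leq C_1m^2$. Changing the value of $\gamma$ on $[t,\infty)$ shows that $u_m$ is $C_1m^6$-Lipschitz in $x$. For $t<t'$, we have
\begin{equation}\label{eq:monotone}
\int_t^{t'}w_m(x+\psi(s),s)\,ds\leq u_m(x,t')-u_m(x,t)\leq t'-t .
\end{equation}
Indeed, a competitor for $(x,t)$ is also one for $(x,t')$, which gives the first inequality. For the second, redefine a competitor for $(x,t')$ to be $x$ on $[t,\infty)$. This does not increase its variation, and $w_m\leq1$.

It follows that
\[
u(x,t)\coloneqq\arctan t+\sum_{m=1}^\infty m^{-8}u_m(x,t)
\]
is bounded by $C$, is $C$-Lipschitz, and is strictly increasing in $t$. Hence
\[
F(y,t)\coloneqq\bigl(y-\psi(t),\ u(y-\psi(t),t)\bigr)
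\]
is $C$-Lipschitz and injective. After division by a constant, it is $1$-Lipschitz and satisfies \eqref{eq:range}. So it remains to prove \eqref{eq:sep} for this $F$.

Let $\mu(U_r(A))\geq r^d$. Choose $m\geq1$ such that $\rho\coloneqq2^{-m}$ satisfies $\rho<r\leq2\rho$; then $m\leq2\ell(r)$. Put $\eta\coloneqq\diam F(A)$. If $\eta\geq\rho$, there is nothing to prove, so assume that $\eta<\rho$. Fix $(y_0,t_0)\in A$, and set
\[
x_0\coloneqq y_0-\psi(t_0),\qquad p(t)\coloneqq(x_0+\psi(t),t).
\]
For every $(y,t)\in A$, we have $|y-\psi(t)-x_0|\leq\eta$. Consequently,
\[
|(y,t)-p(t)|\leq\eta\quad\text{and}\quad|u(x_0,t)-u(x_0,t_0)|\leq C\eta .
\]
Let $J$ be the smallest interval containing the last coordinates of the points of $A$. The first of these inequalities gives $U_r(A)\subset U_{3\rho}(p(J))$, so that
\begin{equation}\label{eq:mass}
\mu\bigl(U_{3\rho}(p(J))\bigr)\geq\rho^d .
\end{equation}
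All terms in the definition of $u$ are non-decreasing in $t$. The second inequality and \eqref{eq:monotone} therefore give
\begin{equation}\label{eq:collected}
\int_Jw_m(p(t))\,dt\leq Cm^8\eta .
\end{equation}
Since $p$ is $C_0$-Lipschitz, every interval $J'$ of length at most $\rho$ satisfies
\begin{equation}\label{eq:weight}
w_m(p(t))\geq\min\bigl\{1,\ \rho^{-d}\mu\bigl(U_{3\rho}(p(J'))\bigr)\bigr\}\qquad(t\in J').
\end{equation}

\medskip\noindent\textbf{Case (1)} $|J|\leq\rho$.
By \eqref{eq:mass} and \eqref{eq:weight}, $w_m(p(t))=1$ on $J$. Then \eqref{eq:collected} gives $|J|\leq Cm^8\eta$, and hence $\diam A\leq2\eta+C_0|J|\leq Cm^8\eta$.

\medskip\noindent\textbf{Case (2)} $|J|>\rho$.
Divide $J$ into at most countably many intervals $J'$ with lengths in $[\rho/2,\rho]$. By \eqref{eq:mass}, the right-hand sides of \eqref{eq:weight} for these intervals add up to at least $1$. Then \eqref{eq:collected} gives $\rho/2\leq Cm^8\eta$.

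\medskip
In both cases \eqref{eq:sep} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:map}]
Let $G_0$ be the identity. For $i=1,\dots,d$, let $F^{(i)}$ be the map given by Lemma~\ref{lem:one} for the index $i$ and the measure $(G_{i-1})_*\mu$, and put $G_i\coloneqq F^{(i)}\circ G_{i-1}$. The map $G_d$ is injective and $1$-Lipschitz, so it is a topological embedding by invariance of domain. By \eqref{eq:range}, its image lies in $[-d,d]^d$.

Suppose that $\mu(U_r(A))\geq r^d$. Since $G_{i-1}$ is $1$-Lipschitz, the set $U_r(G_{i-1}(A))$ has measure at least $r^d$ with respect to $(G_{i-1})_*\mu$. Thus \eqref{eq:sep} gives
\[
\diam G_i(A)\geq c\,\ell(r)^{-8}\min\{\diam G_{i-1}(A),\,r\},
\]
where we may take $c\leq1$. By induction, $\diam G_d(A)\geq c^d\ell(r)^{-8d}\min\{\diam A,r\}$. The map $f\coloneqq(G_d+(d,\dots,d))/(2d)$ is the required one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:od}]
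By rescaling $X$, we may assume that $L=1$.

For the upper bound, put $n\coloneqq\lfloor\alpha^{-1/d}\rfloor\geq\alpha^{-1/d}/2$, and divide $[0,1]^d$ into $n^d$ equal cubes. Any probability measure on $[0,1]^d$ gives mass at least $\alpha$ to one of them. Its partial diameter is therefore at most $2\sqrt d\,\alpha^{1/d}$. The bound by $\od(X,\R^d;-\kappa)$ follows from the inclusion of the screens.

For the lower bound, take $g\in\lip(X,\R^d)$, and let $f$ be the map of Theorem~\ref{thm:map} for $\mu\coloneqq g_*\mu_X$. Let $B$ be a Borel set with $f_*\mu(B)\geq\alpha$. We use that theorem with $A=f^{-1}(B)$ and $r=\alpha^{1/d}$. Since $\mu(A)\geq\alpha$ and $\ell(r)\leq\ell(\alpha)$, we obtain
\[
\diam B\geq c_d\,\ell(\alpha)^{-8d}\min\bigl\{\pd(g_*\mu_X;\alpha),\ \alpha^{1/d}\bigr\}.
\]
As $f\circ g\in\lip(X,[0,1]^d)$, the right-hand side is at most $\od(X,[0,1]^d;-\kappa)$. Taking the supremum over $g$ gives the theorem.
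\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\ell\coloneqq\ell(\alpha)$, and let $H$ be the power of $2$ with $H\leq\ell^{1/(7d+5)}<2H$. We use the notation of Example~\ref{ex:carpet}. Since $\log b^{dm}\leq CH^{7d+4}$, we have $b^{dm}\leq\alpha^{-1/2}$ for small $\alpha$. Let $n$ be the least integer with $|X_{H,n}|\geq1/\alpha$, and put $X\coloneqq X_{H,n}$. Then
\[
n^d\geq\alpha^{-1/2}\quad\text{and}\quad1\leq\alpha|X|\leq2^d .
\]
A subset of $X$ of $\mu_X$-measure at least $\alpha$ has volume at least $1$, and hence diameter at least $1$. So $\od(X,\R^d;-\kappa)\geq1$.

Suppose that $f\in\lip(X,[0,L]^d)$ satisfies $\pd(f_*\mu_X;\alpha)>\ell^{-\theta}$. The preimage of a Borel set of diameter at most $\ell^{-\theta}$ then has volume less than $2^d$. If the image of a $0$-cell meets $B(y,1)$, it lies in $B(y,1+\sqrt d)$, which is covered by $C\ell^{d\theta}$ such sets. Hence each unit ball meets the images of at most $C\ell^{d\theta}$ of the $0$-cells. Since
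\[
d\theta=\frac1{10d^2}<\frac1{d(7d+5)},
\]
this number is at most $c_2H^{1/d}$ for small $\alpha$.

Extend $f$ to a $1$-Lipschitz map on $\R^d$ by Kirszbraun's theorem, and apply Lemma~\ref{lem:carpet} with $k=m$. The image of each of the $n^d$ cells of side $b^m$ meets $[0,L]^d$, so
\[
n^d\leq CH(1+L/b^m)^d .
\]
As $n^d/H\to\infty$ when $\alpha\to0$, this and \eqref{eq:volume} yield
\[
L^d\geq\frac{c(nb^m)^d}{H}\geq\frac{c\,e^H}{H\alpha}.
\]
Because $\ell^\theta/H\to0$, we conclude that $L>\alpha^{-1/d}\exp(\ell^\theta)$ for all sufficiently small $\alpha$. Thus no such $f$ exists in the stated range of $L$.
\end{proof}

\end{document}
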